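\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,a4wide,hyperref}
\renewcommand{\phi}{\varphi}
\newcommand{\M}{\mathcal{M}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\hK}{\hat K}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\f}[1]{\mathsf{#1}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\title{The Laws of Unknown Truths and Unknowable Truths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A truth is unknowable if no truthful public announcement makes it known. Logics of this notion are not closed under substitution, and we call a schema a \emph{law} if all its instances are valid. Over reflexive frames, for any finite set of agents, we show that a schema whose only modalities are knowability or unknowable truth is a law exactly when it is provable in a certain finitely axiomatized logic of knowledge and possibility. These laws are decidable in polynomial space. Over the same frames, the laws relating unknown truths to unknowable truths are undecidable. For a single S5 agent, where validity is decidable, the laws of unknowable truths remain decidable, but neither the laws of knowability nor the laws relating unknown and unknowable truths are recursively axiomatizable.
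\end{abstract}

\section{Introduction}

This article asks which principles about unknowable truths hold for all propositions. Write $\bullet_i\phi$ for `$\phi$ is true but unknown to agent $i$', $C_i\phi$ for `$\phi$ can be known by $i$', and $U_i\phi$ for `$\phi$ is true but cannot be known by $i$'. Fitch's paradox~\cite{Fitch} rests on one such principle, $\bullet_i\phi\to U_i{\bullet_i\phi}$. The verification thesis $\phi\to C_i\phi$ claims to be another.

Following~\cite{vB,APAL}, we read `knowable' as `known after some truthful public announcement'. Fan~\cite{Fan} introduced the logic \textbf{LUT} of unknowable truths under this reading and axiomatized it with an infinitary rule. He also collected principles of two kinds: those about $U_i$ alone, many of which it shares with $\bullet_i$, and those that connect the two operators. The logic of $\bullet_i$ alone has a finite axiomatization~\cite{Marcos,Steinsvold}. It is natural to ask whether Fan's two lists can be completed.

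An axiomatization of validity does not answer this question. Propositional variables stand for facts that announcements cannot change, so the formula $p\to C_ip$ is \emph{valid}, although Fitch's argument refutes one of its instances. Indeed, Liu, Fan, van Ditmarsch and Kuijer~\cite{LK} show that the language with $C_i$ alone collapses to propositional logic, whereas their full logic of knowability is undecidable for three or more agents. The principles at stake in the debate on knowability are the schemata all of whose instances are valid. We call them \emph{laws}.

Our main result concerns reflexive frames, the semantics of~\cite{Fan}. It says that the laws of $C_i$, and hence those of $U_i$, are exactly the schemata in these operators that are provable in a small normal modal logic $\F$ (Thm.~\ref{thm.main}). The system uses knowledge and possibility as auxiliary operators. With the usual rules, the laws of $U_i$ have no finite axiomatization in their own language (Thm.~\ref{thm.nfa}). We also settle the six decision problems in the following table.
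\[
\begin{array}{|l||c|c|}
\hline
\text{Laws of} & \text{reflexive frames, finitely many agents} & \text{S5 frames, one agent}\\
\hline
U & \text{in PSPACE (Thm.~\ref{thm.main})} & \text{decidable (Thm.~\ref{thm.s5U})}\\
C & \text{in PSPACE (Thm.~\ref{thm.main})} & \Pi^0_1\text{-complete (Thm.~\ref{thm.s5C})}\\
\bullet\text{ and }U & \text{undecidable (Thm.~\ref{thm.mixed})} & \Pi^0_1\text{-complete (Thm.~\ref{thm.s5mixed})}\\
\hline
\end{array}
\]
Thus, for one fully introspective agent, no effective proof system yields exactly the laws that connect unknown and unknowable truths. This is so even though validity is decidable in that setting~\cite{APAL}.

In the literature, the closest work is by Holliday, Hoshi and Icard~\cite{HHI12,HHI13}. Addressing a question of van Benthem, they axiomatized and decided the laws of public announcement logic with infinitely many agents. Their language does not quantify over announcements. Temporal readings of knowability are studied by Burgess~\cite{Burgess} and by Christensen~\cite{Christensen}, who also considers knowability as the only modality. The form of our completeness theorem, where a consistent schema is realized by a specially built substitution, is familiar from provability logic~\cite{Solovay} and the modal logic of forcing~\cite{HL}. The use of quantified announcements to enforce a grid is due to French and van Ditmarsch~\cite{FvD}. Finally, Almeida and Knudstorp~\cite{AK} and Pawlowski~\cite{Paw} recently proved Medvedev's logic undecidable by coding periodic tilings in finite powersets. We use that idea in Section~\ref{sec.s5}, where the additional difficulty is that our languages have no primitive modality for the subset relation.

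The article proceeds as follows. Section~\ref{sec.syntax} defines the languages and the notion of law. Section~\ref{sec.properties} gives some logical properties. Section~\ref{sec.ax} presents $\F$ and Section~\ref{sec.comp} proves its completeness. Section~\ref{sec.undec} proves undecidability over reflexive frames, and Section~\ref{sec.s5} treats a single S5 agent. Section~\ref{sec.conclusion} concludes.

\section{Syntax and Semantics}\label{sec.syntax}

Fix a countably infinite set $\mathbf P$ of variables and a finite nonempty set $\mathbf I$ of agents. It is convenient to define all our operators inside arbitrary public announcement logic.

\begin{definition}
The language \textbf{APAL} is given by
\[
\phi::=p\mid\neg\phi\mid(\phi\land\phi)\mid K_i\phi\mid[\phi]\phi\mid\Box\phi\qquad(p\in\mathbf P,\ i\in\mathbf I).
\]
A formula is \emph{epistemic} if it contains neither $[\cdot]$ nor $\Box$. The duals of $K_i$ and $\Box$ are $\hK_i$ and $\Diamond$, and
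\[
C_i\phi:=\Diamond K_i\phi,\qquad \bullet_i\phi:=\phi\land\neg K_i\phi,\qquad U_i\phi:=\phi\land\neg C_i\phi.
\]
\end{definition}

\begin{definition}
A \emph{model} $\M=\lr{W,\{R_i\mid i\in\mathbf I\},V}$ consists of a nonempty set of states, reflexive relations on it, and a valuation. It is an \emph{S5 model} if the relations are equivalence relations. Variables and connectives are interpreted as usual, and
\[
\begin{array}{|lll|}
\hline
\M,s\vDash K_i\phi&\iff&\M,t\vDash\phi\text{ whenever }sR_it\\
\M,s\vDash[\psi]\phi&\iff&\M,s\vDash\psi\text{ implies }\M|_\psi,s\vDash\phi\\
\M,s\vDash\Box\phi&\iff&\M,s\vDash[\psi]\phi\text{ for every epistemic }\psi\\
\hline
\end{array}
\]
Here $\M|_\psi$ is the restriction of $\M$ to the states satisfying $\psi$. Likewise $\M|_Y$ is its restriction to a set $Y$.
\end{definition}

This gives $U_i$ the semantics of~\cite{Fan}. We use the standard fact that every $\Box$-free formula is equivalent to an epistemic one~\cite{DEL}.

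\begin{definition}[Laws]
A \emph{schema} is a formula without $[\cdot]$. An \emph{instance} $\sigma\phi$ of $\phi$ is obtained by uniformly substituting \textbf{APAL}-formulas for its variables. Over a class of frames, a schema is a \emph{law} if all its instances are valid, and it is \emph{realizable} if some instance is satisfiable. We write $\La(U)$, $\La(C)$ and $\La(\bullet,U)$ for the sets of schemata built with Boolean connectives and the indicated operators.
\end{definition}

So $\phi$ is a law iff $\neg\phi$ is not realizable. Note that $\La(U)\subseteq\La(C)$. Since $K_i\phi$ is equivalent to $\phi\land\neg{\bullet_i\phi}$, we may use $K_i$ in $\La(\bullet,U)$. Whenever we realize a schema below, we substitute epistemic formulas. Hence all our theorems also hold if only epistemic formulas, or only \textbf{LUT}-formulas, may be substituted.

\section{Logical properties}\label{sec.properties}

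\subsection{Unknowable truths alone}

Let $\phi^\circ$ be the propositional formula obtained from $\phi$ by erasing every $K_i$ and $\Box$ and reading $[\psi]\chi$ as $\psi\to\chi$. The next proof uses an idea from~\cite{Everything}: announce the values of all relevant variables.

\begin{proposition}\label{prop.erase}
The following are valid: $\phi^\circ\to\Diamond\phi$, \ $\Diamond\Box\phi\lra\phi^\circ$, \ $\Box\Diamond\phi\lra\phi^\circ$, \ and $U_i\phi\to\neg\phi^\circ$.
\end{proposition}

\begin{proof}
If all states of a model agree on the variables of $\phi$, then $\phi\lra\phi^\circ$ holds throughout it. This follows by induction on $\phi$, because the relations are reflexive and submodels inherit the property. Announcing the actual values of these variables produces such a model. This gives the first validity, and dually $\Box\phi\to\phi^\circ$.

Since $(\Box\phi)^\circ=\phi^\circ$, we obtain $\phi^\circ\to\Diamond\Box\phi$. Conversely, $\Diamond\Box\phi$ implies $\Diamond\phi^\circ$ and hence $\phi^\circ$. The third validity is dual to the second. The last follows from the first, applied to $K_i\phi$.
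\end{proof}

Fan shows that $\bullet_i(\phi\land\psi)\to\bullet_i\phi\lor\bullet_i\psi$ has no counterpart for $U_i$. There are also differences in the other direction. If several truths are unknowable, then it is knowable that they have the same truth value.

\begin{proposition}\label{prop.Ln}
For every $n\geq2$, the schema
\[
\f L_n:\qquad U_ip_1\land\dots\land U_ip_n\to\neg U_i\Big(\bigwedge_jp_j\lor\bigwedge_j\neg p_j\Big)
\]
is a law. The counterpart of $\f L_2$ for $\bullet_i$ is invalid.
\end{proposition}

\begin{proof}
If every $U_i\phi_j$ holds, then every $\phi_j^\circ$ is false by Prop.~\ref{prop.erase}. So $(\bigwedge_j\phi_j\lor\bigwedge_j\neg\phi_j)^\circ$ is true, and the same proposition gives the consequent. For $\bullet_i$, let a state satisfying $p_1\land p_2$ see one satisfying $p_1\land\neg p_2$ and one satisfying $\neg p_1\land p_2$.
\end{proof}

\subsection{Interactions}

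Placing $\bullet$ inside $U$ gives much more control over announcements. We fix an agent and omit the index.

\begin{proposition}\label{prop.cert}
Let $\f{cert}(\chi):=U(\bullet\chi\lor K\neg\chi)$.
\begin{enumerate}
\item[(1)] $\f{cert}(\chi)\to\chi^\circ\land\Box\hK\hK\chi$ is valid.
\item[(2)] If $\chi$ is propositional, then $\bullet\chi\to\f{cert}(\chi)$ is valid over reflexive symmetric frames.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) The formula $(\bullet\chi\lor K\neg\chi)^\circ$ is equivalent to $\neg\chi^\circ$, so Prop.~\ref{prop.erase} gives $\chi^\circ$. Moreover, $\neg\Diamond K(\bullet\chi\lor K\neg\chi)$ implies $\neg\Diamond KK\neg\chi$.

(2) Suppose that $\chi$ holds at $s$, and that $K(\bullet\chi\lor K\neg\chi)$ holds at $s$ in some submodel. There $s$ satisfies $\bullet\chi$, so it sees a state $t$ refuting $\chi$. As $t$ sees $s$, both disjuncts fail at $t$, a contradiction.
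\end{proof}

\begin{proposition}\label{prop.box}
Let $\alpha$ be a Boolean combination of formulas of the form $K\psi$, and put $\Box_\chi\alpha:=U(\bullet\chi\lor\neg\alpha)$. Over S5 frames, $\Box_\chi\alpha$ is equivalent to $\bullet\chi\land\Box\alpha$.
\end{proposition}

\begin{proof}
The truth value of $\alpha$ is constant on each equivalence class, and $K{\bullet\chi}$ is unsatisfiable. So $K(\bullet\chi\lor\neg\alpha)$ is equivalent to $\neg\alpha$, and $\Box_\chi\alpha$ to $(\bullet\chi\lor\neg\alpha)\land\Box\alpha$. Finally, $\Box\alpha$ implies $\alpha$.
\end{proof}

\section{Axiomatization and Soundness}\label{sec.ax}

\begin{definition}
The system $\F$ is the normal modal logic in the operators $K_i$ and $\Box$ with the following additional axioms.
\[
\begin{array}{ll}
\text{T}&K_i\phi\to\phi\\
\text{S4}&\Box\phi\to\phi\land\Box\Box\phi\\
\text{PR}&K_i\Box\phi\to\Box K_i\phi\\
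\text{CR}&\Diamond\Box\phi\to\Box\Diamond\phi\\
\text{DP}&\Box\Diamond\phi\to\Diamond\Box K_i\phi
\end{array}
\]
Thus $\F$ also has all tautologies, modus ponens, and the distribution axiom and necessitation rule for each operator.
\end{definition}

PR expresses perfect recall and is the cross axiom of subset space logic~\cite{DMP}. CR is the Church--Rosser axiom. DP is a discovery principle: whatever remains possible, no matter what is announced, can become permanently known. It strengthens the McKinsey axiom, which is considered together with CR in~\cite{APAL}. Fitch's principle $\bullet_i\phi\to U_i{\bullet_i\phi}$ is provable, by necessitation from $\neg K_i{\bullet_i\phi}$.

\begin{proposition}\label{prop.sound}
Every theorem of $\F$ is a law over reflexive frames.
\end{proposition}

\begin{proof}
The rules preserve validity, and T and the distribution axioms are clear. S4 holds because $\top$ may be announced, and announcing $\psi$ and then $\chi$ amounts to announcing $\psi\land[\psi]\chi$. For PR, suppose that $\M,s\vDash K_i\Box\phi$ and that $\psi$ is epistemic and true at $s$. Every $i$-successor of $s$ in $\M|_\psi$ satisfies $\psi\land\Box\phi$ in $\M$, and so satisfies $\phi$ in $\M|_\psi$. In CR and DP, both sides are equivalent to $\phi^\circ$ by Prop.~\ref{prop.erase}.
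\end{proof}

We need three facts about the ordinary canonical model of $\F$. Write $\leq$ and $R_i$ for its relations for $\Box$ and $K_i$. For a maximal consistent set $\Gamma$, let $\tau_\Gamma$ be the truth assignment making $p$ true iff $\Diamond\Box p\in\Gamma$.

\begin{lemma}\label{lem.canonical}\
\begin{enumerate}
\item[(1)] If $\Gamma\leq\Delta$, then $\tau_\Gamma=\tau_\Delta$.
\item[(2)] If $\tau_\Gamma\vDash\psi^\circ$, then $C_i\psi\in\Gamma$.
\item[(3)] If $\Gamma\leq\Delta$ and $\Delta R_i\Delta'$, then there is $\Gamma'$ with $\Gamma R_i\Gamma'$ and $\Gamma'\leq\Delta'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $E\psi:=\Diamond\Box\psi$. By CR, DP and T, the formulas $E\psi$, $\Box\Diamond\psi$ and $EK_i\psi$ are provably equivalent. Hence $\F$ proves $E\neg\psi\lra\neg E\psi$ and $E\psi\to C_i\psi$. By S4 it proves $E\Box\psi\lra E\psi$, and then CR gives $E\psi\to\Box E\psi$. Applying this to $p$ and $\neg p$ yields (1).

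From $\Diamond\Box\psi$ and $\Box\Diamond\Box\chi$ we obtain $\Diamond\Box(\psi\land\chi)$ by S4, so $E$ also commutes with conjunction. By induction, $E\psi\in\Gamma$ iff $\tau_\Gamma\vDash\psi^\circ$. This gives (2).

For (3), it suffices that $\{\alpha\mid K_i\alpha\in\Gamma\}\cup\{\Diamond\beta\mid\beta\in\Delta'\}$ be consistent. Otherwise $K_i\Box\neg\beta\in\Gamma$ for some $\beta\in\Delta'$. Then PR gives $\neg\beta\in\Delta'$, a contradiction.
\end{proof}

\section{Completeness}\label{sec.comp}

We must turn a consistent schema of $\La(C)$ into a true instance. The canonical model tells us which updates ought to be available. In an actual model, however, every definable set can be announced, and an unintended announcement might make known a formula that was meant to be unknowable. We first extract finite data from the canonical model. We then build a model and a substitution for which all unintended announcements are harmless.

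\subsection{Types and chains}

Fix $\phi\in\La(C)$ and an agent $j$. Treating the $C_i$ as primitive, let $\Sigma$ be the set of subformulas of $\phi$ and of $C_j\bot$, and let $d(\psi)$ be the nesting depth of these operators in $\psi$. Put $\Sigma^+=\Sigma\cup\{K_i\psi\mid C_i\psi\in\Sigma\}$ and $n=d(\phi)+1$.

\begin{definition}[Types]
A \emph{type} is a set $x\subseteq\Sigma^+$, together with a truth assignment $\tau_x$ to the variables of $\Sigma$, such that:
\begin{itemize}
\item membership in $x$ respects $\neg$ and $\land$ on $\Sigma$;
\item if $K_i\psi\in x$, then $\psi\in x$ and $C_i\psi\in x$;
\item if $C_i\psi\in\Sigma$ and $\tau_x\vDash\psi^\circ$, then $C_i\psi\in x$.
\end{itemize}
Write $x\leq y$ if $\tau_x=\tau_y$ and every formula $C_i\psi$ in $y$ is in $x$. Write $x\to_iy$ if $K_i\psi\in x$ always implies $\psi\in y$. A \emph{chain} is a sequence of types $x_0\leq\dots\leq x_m$.
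\end{definition}

Note that no type contains $K_j\bot$.

\begin{definition}[Good chains]\label{def.good}
By lexicographic recursion on pairs of natural numbers, a chain $(x_0,\dots,x_m)$ is \emph{$(k,h)$-good} if the following hold.
\begin{enumerate}
\item[(G1)] If $h>0$, then for each $C_i\psi\in x_m$ there is a type $y\geq x_m$ containing $K_i\psi$ such that $(x_0,\dots,x_m,y)$ is $(k,h-1)$-good.
\item[(G2)] If $k>0$, then for each $K_i\psi\in\Sigma^+\setminus x_m$ there is a chain $(y_0,\dots,y_m)$ such that $x_l\to_iy_l$ for all $l$, $\psi\notin y_m$, and each of its nonempty initial segments, including itself, is $(k-1,k-1)$-good.
\end{enumerate}
A \emph{witness} for $\phi$ is a type $x$ containing $\phi$ such that $(x)$ is $(n,n)$-good.
\end{definition}

\begin{lemma}\label{lem.witness}
If $\phi$ is $\F$-consistent, then it has a witness.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem.canonical}(2), each maximal consistent set $\Gamma$ determines a type, namely $\Gamma\cap\Sigma^+$ with the restriction of $\tau_\Gamma$. By Lemma~\ref{lem.canonical}(1) and S4, each sequence $\Gamma_0\leq\dots\leq\Gamma_m$ determines a chain. All such chains are $(k,h)$-good, by induction on $(k,h)$. For (G1), take $\Delta\geq\Gamma_m$ containing $K_i\psi$. For (G2), take an $R_i$-successor $\Delta_m$ of $\Gamma_m$ omitting $\psi$. Then use Lemma~\ref{lem.canonical}(3) repeatedly to obtain $\Delta_0\leq\dots\leq\Delta_m$ with $\Gamma_lR_i\Delta_l$.
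\end{proof}

\subsection{The model and the substitution}

Suppose that $\phi$ has a witness. We construct a finite tree $W$ of states. Each state $t$ has a \emph{rank} $k(t)$ and its own finite tree of \emph{stages}, ordered by $\preceq$ with the root least. The stages describe how $t$ is meant to look as announcements are made. Each stage $\nu$ of $t$ has a type $x_\nu$ and a \emph{height} $h(\nu)\leq k(t)$. We maintain that $(x_\mu)_{\mu\preceq\nu}$ is a $(k(t),h(\nu))$-good chain.

A state $t$ is created with its rank and a linearly ordered set of stages of height $k(t)$, called its \emph{spine}. The root state $s$ has rank $n$, and its spine is a single stage whose type is the witness. Each state $t$ is then processed in two steps.
\begin{enumerate}
\item For each stage $\nu$ of $t$ with $h(\nu)>0$, including those added in this step, and each $C_i\psi\in x_\nu$, add a new immediate successor of $\nu$. It has height $h(\nu)-1$ and a type containing $K_i\psi$, supplied by (G1).
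\item If $k(t)>0$, then for each stage $\nu$ of $t$ and each $K_i\psi\in\Sigma^+\setminus x_\nu$, create \emph{two} states of rank $k(t)-1$. They are \emph{$i$-children} of $t$, \emph{born at} $\nu$. Each such child $u$ has a spine $(u_\mu)_{\mu\preceq\nu}$ whose types are supplied by (G2). Thus $x_\mu\to_ix_{u_\mu}$ for all $\mu\preceq\nu$, and $\psi\notin x_{u_\nu}$.
\end{enumerate}
The process terminates because heights and ranks decrease. All stages of $t$ have the same truth assignment, which we call $\tau_t$. If $k(t)>0$, then children are born at every stage of $t$, on account of $K_j\bot$.

Let $tR_iw$ hold iff $w=t$, or $w$ is an $i$-child of $t$, or $k(t)=0$. So the states of rank $0$ see every state. Give each $w\in W$ its own variable $q_w$, true only at $w$. This defines a finite reflexive model $\M$, in which every set of states has a propositional definition.

Next we say which states must survive for a stage to be available. Let $W_t$ consist of $t$ and its descendants. For a stage $\nu$ of $t$, define by recursion on rank
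\[
D_\nu=\{t\}\cup\bigcup\{D_{u_\nu}\mid u\text{ is a child of }t\text{ born at a stage}\succeq\nu\}\subseteq W_t.
\]
For a stage $\lambda$ of a child $u$, let $\pi(\lambda)$ be the greatest stage $\mu$ of its parent with $u_\mu\preceq\lambda$. The map $\pi$ is monotone. Working down from $s$, put
\[
X_\nu=D_\nu\ \text{ for stages $\nu$ of }s,\qquad X_\lambda=D_\lambda\cup(X_{\pi(\lambda)}\setminus W_u)\ \text{ for stages $\lambda$ of }u\neq s.
\]
A stage $\nu$ of $t$ is \emph{active} in $Y\subseteq W$ if $X_\nu\subseteq Y$. It is \emph{current} in $Y$ if, in addition, every stage of $t$ active in $Y$ is $\succeq\nu$.

\begin{lemma}\label{lem.sets}
Let $\nu$ be a stage of $t$.
\begin{enumerate}
\item[(1)] If $\mu\preceq\nu$, then $X_\nu\subseteq X_\mu$.
\item[(2)] A child $u$ of $t$ lies in $X_\nu$ iff it is born at a stage $\succeq\nu$. In that case $X_{u_\nu}=X_\nu$.
\item[(3)] If $k(t)>0$, then $\nu$ is current in $X_\nu$.
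\item[(4)] There is an epistemic formula $a_\nu$ such that, whenever $t\in Y$, we have $\M|_Y,t\vDash a_\nu$ iff $\nu$ is active in $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Induction on rank gives $D_\nu\subseteq D_\mu$. The claim then follows by induction from $s$ downwards, since $\pi$ is monotone.

(2) The first part holds because $X_\nu\cap W_t=D_\nu$. For such a child, $X_\nu\cap W_u=D_{u_\nu}$ and $\pi(u_\nu)=\nu$, which gives the second part.

(3) If a stage $\mu$ of $t$ is active in $X_\nu$, then a child born at $\mu$ lies in $X_\mu\subseteq X_\nu$. So $\mu\succeq\nu$ by (2).

(4) Write $\hK\chi$ for $\bigvee_i\hK_i\chi$, and let $a_\nu=\bigwedge_{w\in X_\nu}\hK^{n+1}q_w$. Its truth implies $X_\nu\subseteq Y$. Conversely, $D_\nu$ contains a path of length $k(t)\leq n$ from $t$ to a state of rank $0$, and that state sees every surviving state.
\end{proof}

Taking Boolean combinations of the $q_t$ and the $a_\nu$, we obtain for each variable $p$ of $\Sigma$ an epistemic formula $\sigma p$ such that, whenever $t\in Y\subseteq W$,
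\[
\M|_Y,t\vDash\sigma p\iff
\begin{cases}
p\in x_\nu&\text{if a stage $\nu$ of $t$ is current in }Y,\\
\tau_t\vDash p&\text{if no stage of $t$ is current in }Y.
\end{cases}
\]
Write $Y,t\Vdash\psi$ for $\M|_Y,t\vDash\sigma\psi$. Then $Y,t\Vdash C_i\psi$ iff $Z,t\Vdash K_i\psi$ for some $Z$ with $t\in Z\subseteq Y$.

\begin{lemma}\label{lem.inert}
If $t\in Y$ and no stage of $t$ is active in $Y$, then for all $\psi\in\Sigma$ we have $Y,t\Vdash\psi$ iff $\tau_t\vDash\psi^\circ$.
\end{lemma}

\begin{proof}
By induction on $\psi$, for all such $Y$. The hypothesis on $Y$ passes to its subsets containing $t$. Only the case $C_i\chi$ needs attention. If $Y,t\Vdash C_i\chi$, then by reflexivity $Z,t\Vdash\chi$ for some $Z\subseteq Y$, so $\tau_t\vDash\chi^\circ$. Conversely, if $\tau_t\vDash\chi^\circ$, then $\{t\},t\Vdash\chi$, and hence $\{t\},t\Vdash K_i\chi$.
\end{proof}

We can now prove the truth lemma. Its first part handles arbitrary announcements, and it is the reason why children are created in pairs.

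\begin{lemma}\label{lem.truth}
Let $t\in Y\subseteq W$.
\begin{enumerate}
\item[(1)] Suppose that $K_i\psi\in\Sigma^+$, $d(\psi)<k(t)-1$ and $Y,t\Vdash K_i\psi$. Then $\tau_t\vDash\psi^\circ$, or $K_i\psi\in x_\nu$ for some stage $\nu$ of $t$ active in $Y$.
\item[(2)] Suppose that a stage $\nu$ of $t$ is current in $Y$, $\psi\in\Sigma$ and $d(\psi)<h(\nu)$. Then $Y,t\Vdash\psi$ iff $\psi\in x_\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
By induction on $k(t)$, for all $Y$. Both parts are vacuous at rank $0$.

(1) If no stage of $t$ is active in $Y$, use reflexivity and Lemma~\ref{lem.inert}. Otherwise let $\nu$ be a minimal active stage of $t$, and suppose that $K_i\psi\notin x_\nu$. Let $u,u'$ be the two children created for $\nu$ and $K_i\psi$. By Lemma~\ref{lem.sets}(2), $u\in Y$ and $u_\nu$ is active in $Y$. Now $Y,u\Vdash\psi$, whereas $\psi\notin x_{u_\nu}$ and $d(\psi)<h(u_\nu)$. By the induction hypothesis, $u_\nu$ is not current in $Y$.

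So $u$ has an active stage $\lambda\not\succeq u_\nu$, and $\pi(\lambda)\prec\nu$. In particular $\nu$ has an immediate predecessor $\nu^-$, and
\[
X_{\nu^-}\setminus W_u\ \subseteq\ X_{\pi(\lambda)}\setminus W_u\ \subseteq\ X_\lambda\ \subseteq\ Y.
\]
The same argument gives $X_{\nu^-}\setminus W_{u'}\subseteq Y$. Since $W_u$ and $W_{u'}$ are disjoint, $X_{\nu^-}\subseteq Y$. This contradicts the minimality of $\nu$.

(2) We use an inner induction on $\psi$, for all $Y$ and $\nu$. Variables and connectives are immediate. Let $\psi=C_i\chi$, so that $d(\chi)<h(\nu)-1\leq k(t)-1$.

Suppose that $Y,t\Vdash C_i\chi$, and take $Z\subseteq Y$ with $Z,t\Vdash K_i\chi$. By (1), either $\tau_t\vDash\chi^\circ$, or $K_i\chi\in x_\mu$ for a stage $\mu$ of $t$ active in $Z$. In the first case $C_i\chi\in x_\nu$ by the definition of types. In the second, $\mu$ is active in $Y$, so $\nu\preceq\mu$. Then $x_\nu\leq x_\mu$ and $C_i\chi\in x_\mu$, so again $C_i\chi\in x_\nu$.

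Conversely, suppose that $C_i\chi\in x_\nu$. Step 1 gives a successor $\mu$ of $\nu$, of height $h(\nu)-1$, with $K_i\chi\in x_\mu$. Put $Z=X_\mu\subseteq Y$. Then $\mu$ is current in $Z$ and $\chi\in x_\mu$, so $Z,t\Vdash\chi$ by the inner induction hypothesis. Any other $i$-successor of $t$ in $Z$ is an $i$-child $u$, and its rank is positive. By Lemma~\ref{lem.sets}(2) and (3), $u_\mu$ is current in $Z$. Since $x_\mu\to_ix_{u_\mu}$, the outer induction hypothesis gives $Z,u\Vdash\chi$. Hence $Z,t\Vdash K_i\chi$, as required.
\end{proof}

\subsection{The laws of knowability}

\begin{theorem}\label{thm.main}
For every schema $\phi\in\La(C)$, and in particular every $\phi\in\La(U)$, the following are equivalent.
\begin{enumerate}
\item[(1)] $\phi$ is a theorem of $\F$.
\item[(2)] $\phi$ is a law over reflexive frames.
\item[(3)] Every result of substituting epistemic formulas into $\phi$ is valid over finite reflexive frames.
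\end{enumerate}
Moreover, these conditions are decidable in polynomial space.
\end{theorem}

\begin{proof}
Prop.~\ref{prop.sound} gives (1)$\Rightarrow$(2), and (2)$\Rightarrow$(3) is trivial. If (1) fails, then $\neg\phi$ has a witness by Lemma~\ref{lem.witness}. Given any witness for $\neg\phi$, carry out the construction and let $\nu$ be the least stage of $s$. Lemmas~\ref{lem.sets}(3) and~\ref{lem.truth}(2) give $\M|_{X_\nu},s\vDash\neg\sigma\phi$, so (3) fails.

Thus $\phi$ is a law iff $\neg\phi$ has no witness. To decide this, evaluate Def.~\ref{def.good} recursively, trying all candidate types and chains in turn. The recursion has depth at most $(n+1)^2$, and each call lengthens the chain by at most one type. A type takes linearly many bits, also for inputs written with $U_i$. So polynomial space suffices.
\end{proof}

The logic of unknown truths is finitely axiomatizable in its own language. Here the two notions differ. By the \emph{usual rules} we mean propositional reasoning, uniform substitution, replacement of provable equivalents, and the counterpart of the monotonicity rule for $\bullet_i$~\cite{Steinsvold}: from $\phi\to\psi$ infer $\phi\land\neg U_i\phi\to\neg U_i\psi$. The proof below uses a pigeonhole argument of the kind applied to Medvedev's logic in~\cite{MSS}.

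\begin{theorem}\label{thm.nfa}
Over reflexive frames, the laws in $\La(U)$ cannot all be derived by the usual rules from a set of such laws with a bounded number of variables. In particular, no finite set suffices.
\end{theorem}

\begin{proof}
Given a bound $m$, choose $n>2^m$. Interpret schemata as subsets of $\{0,\dots,n\}$, with $U_iA=\{0\}$ if $0\in A$ and $|A|\leq2$, and $U_iA=\emptyset$ otherwise. The map $A\mapsto A\setminus U_iA$ is monotone, so the usual rules preserve validity in this algebra. The assignment $p_l\mapsto\{0,l\}$ refutes the law $\f L_n$ at $0$. It remains to show that every law $\phi\in\La(U)$ with at most $m$ variables is valid in the algebra.

Fix an assignment $\|\cdot\|$. Two distinct points $a,b\in\{1,\dots,n\}$ agree on the variables of $\phi$, and hence on all its subformulas. Form a Kripke model for $\Box$ and the $K_i$, with points $1,\dots,n$, a point $o_P$ for each two-element set $P\subseteq\{1,\dots,n\}$, and a point $e$. For $\Box$, the points $1,\dots,n$ form one cluster, the $o_P$ form another, and every point sees $e$. Each $R_i$ consists of the identity and the pairs $(o_P,l)$ with $l\in P$. All axioms of $\F$ are valid on this frame. Indeed, the condition of Lemma~\ref{lem.canonical}(3) holds, which gives PR, and both sides of CR and DP say that the argument is true at $e$.

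Evaluate variables at $l$, $o_P$ and $e$ as $\|\cdot\|$ does at $l$, $0$ and $a$, respectively. This agreement extends to all subformulas of $\phi$, by induction. A formula $U_i\psi$ is false at $l$ and at $e$. If $0\in\|\psi\|$, then $C_i\psi$ holds at $o_P$ iff $\|\psi\|$ contains two positive points or contains $a$. In the latter case it also contains $b$. So $C_i\psi$ holds there iff $\|\psi\|$ has at least three elements, as required. By Thm.~\ref{thm.main}, $\phi$ is a theorem of $\F$ and is therefore true at every point. Hence $\|\phi\|=\{0,\dots,n\}$.
\end{proof}

\section{Undecidability}\label{sec.undec}

We turn to the laws that involve both unknown and unknowable truths. A \emph{tiling system} is a finite set $T$ with relations $H_1,H_2\subseteq T^2$. Let $e_1,e_2$ be the unit vectors. A \emph{tiling} is a map $f:\mathbb Z^2\to T$ with $(f(z),f(z+e_j))\in H_j$ for all $z$ and $j$. The existence of a tiling is undecidable~\cite{Berger}, and by compactness it is equivalent to the existence of a tiling of $\mathbb N^2$.

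The obstacle to a reduction is that substituted formulas may change their truth values under announcements. We use Prop.~\ref{prop.cert} to prevent this where it matters.

\begin{theorem}\label{thm.mixed}
Over reflexive frames, the set of laws in $\La(\bullet,U)$ is undecidable, for every finite nonempty set of agents.
\end{theorem}

\begin{proof}
We use one agent only. Given a tiling system, choose pairwise inconsistent, satisfiable propositional formulas, called \emph{colours}: $r_0$, $r_1$, and $c_{a,t}$ for each \emph{position} $a\in\mathbb Z_3^2$ and each $t\in T$. Put $r=r_0\lor r_1$, $P_a=\bigvee_tc_{a,t}$ and $e=e_1+e_2$. With $c$ ranging over all colours, define
\begin{align*}
\alpha&:=r_0\land\hK P_{(0,0)}\land K\bigwedge_{a,t,j}\Big(c_{a,t}\to\hK P_{a+e_j}\land K\big(P_{a+e_j}\to\textstyle\bigvee_{t':\,(t,t')\in H_j}c_{a+e_j,t'}\big)\Big),\\
\beta&:=\bigwedge_{a,j}\big(\hK(P_a\land\hK P_{a+e_j})\to\hK P_{a+e_j}\big)\\
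&\qquad\land\bigwedge_aK\big(P_a\land\hK(P_{a+e_1}\land\hK P_{a+e})\to K(P_{a+e_2}\to\hK P_{a+e})\big),\\
\delta&:=\beta\land\big(r_1\lor(r_0\land K\neg r_1)\big)\land K^3\bigvee_c\big(c\land(\f{cert}(c)\lor KKc)\big),\\
\Theta&:=\alpha\land U\neg\delta\land K^4\bigvee_c\big(c\land\f{cert}(c)\big).
\end{align*}
We show that $\Theta$ is realizable iff there is a tiling.

Suppose that $f$ is a tiling. Take the grid graph on $\mathbb Z^2$, give $z$ the colour $c_{z\bmod3,f(z)}$, and add states $s_0,s_1$ of colours $r_0,r_1$ adjacent to all states. Make the relation reflexive and symmetric. Distinct adjacent states have different colours. So, by Prop.~\ref{prop.cert}(2), a state of colour $c$ satisfies $\f{cert}(c)$ in every submodel where it has another neighbour, and it satisfies $KKc$ in the remaining submodels. Also, $\beta$ holds at $s_0$ and at $s_1$ in every submodel containing the state in question. Thus, in a submodel containing $s_0$, the formula $\delta$ holds at $s_1$ if $s_1$ survives, and at $s_0$ otherwise. In the whole model, $s_0$ satisfies $\alpha\land\neg\delta$. Hence $\Theta$ is true at $s_0$.

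Conversely, suppose that $\M,s\vDash\sigma\Theta$. We proceed in three steps.

\emph{Step 1: the colours may be taken to be propositional.} Each state $w$ within distance $4$ of $s$ satisfies $\sigma c\land\f{cert}(\sigma c)$ for a unique colour $c$. By Prop.~\ref{prop.cert}(1), it satisfies $(\sigma c)^\circ$ and $\Box\hK\hK\sigma c$. Suppose that, after an epistemic announcement, $w$ satisfies $\f{cert}(\sigma c')$ or $KK\sigma c'$. In the first case it satisfies $(\sigma c')^\circ$, and in the second some state satisfies both $\sigma c$ and $\sigma c'$. Either way $c'=c$, since substitution and erasure preserve the inconsistency of distinct colours.

After any epistemic announcement true at $s$, some successor $t$ of $s$ satisfies $\sigma\delta$. By the last conjunct of $\delta$, each $\sigma c$ then agrees with $(\sigma c)^\circ$ at all states within distance $3$ of $t$. As $\alpha$ and $\beta$ have modal depth at most $3$, we may replace each colour $c$ by $(\sigma c)^\circ$. Keeping the old notation, we obtain
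\[
\M,s\vDash\alpha\land\Box\hK(r\land\beta),
\]
where the colours are pairwise inconsistent propositional formulas.

\emph{Step 2: $\M,s\vDash[P_b\to\theta]\beta$ for each position $b$ and each epistemic $\theta$.} Let $\gamma$ be an epistemic equivalent of $[P_b\to\theta]\beta$, and suppose that it fails at $s$. Then $\psi=(P_b\to\theta)\land(r\to\neg\gamma)$ is true at $s$, so some state $t$ satisfies $r\land\beta$ in $\M|_\psi$. The models $\M|_\psi$ and $\M|_{P_b\to\theta}$ differ only in $r$-states, and every modality in $\beta$ is restricted to states having a position. Hence $\M,t\vDash\gamma$, which contradicts $\M,t\vDash\psi\land r$.

Taking $b=a+e_j$ and $b=a+e$, we find that for all epistemic $\theta$ the state $s$ satisfies
\begin{gather}
\hK\big(P_a\land\hK(P_{a+e_j}\land\theta)\big)\to\hK\theta,\label{eq.spy}\\
K\Big(P_a\land\hK\big(P_{a+e_1}\land\hK(P_{a+e}\land\theta)\big)\to K(P_{a+e_2}\to\hK\theta)\Big).\label{eq.square}
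\end{gather}

\emph{Step 3: the tiling.} Work in the canonical model of epistemic logic over reflexive frames, where $xRy$ iff $\hK\theta\in x$ for all $\theta\in y$. Let $G$ be the set of those successors of the epistemic theory of $s$ that have a position. By $\alpha$, the set $G$ is nonempty, and each $x\in G$ of position $a$ has a successor $g_j(x)$ of position $a+e_j$. By~\eqref{eq.spy}, $g_j(x)\in G$. By~\eqref{eq.square}, if $x,y\in G$ have positions $a,a+e_1$ and $xRy$, then $g_2(x)Rg_2(y)$.

Fix $x\in G$ and put $x_{m,n}=g_2^n(g_1^m(x))$. Then $x_{m,n}Rx_{m,n+1}$, and $x_{m,n}Rx_{m+1,n}$ by induction on $n$. By $\alpha$, the tiles in the colours of the $x_{m,n}$ form a tiling of $\mathbb N^2$.
\end{proof}

\section{A Single S5 Agent}\label{sec.s5}

In this section there is one agent and all frames are S5 frames. Validity is then decidable, since \textbf{APAL} reduces to epistemic logic~\cite{APAL}. We first give a finite semantics for schemata.

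\begin{definition}[Set models]
A \emph{set model} is a finite nonempty set $W$ with a truth assignment for each pair $(X,w)$ such that $w\in X\subseteq W$. The schema $K\psi$ holds at $(X,w)$ iff $\psi$ holds at $(X,u)$ for all $u\in X$. In that case $X$ is called a \emph{$\psi$-set}. The schema $\Box\psi$ holds at $(X,w)$ iff $\psi$ holds at $(Y,w)$ whenever $w\in Y\subseteq X$.
\end{definition}

Thus $C\psi$ holds at $(X,w)$ iff $w$ belongs to a $\psi$-set included in $X$.

\begin{lemma}\label{lem.setmodel}
A schema is realizable iff it holds at some pair in some set model. Consequently the set of laws is $\Pi^0_1$.
\end{lemma}

\begin{proof}
Given a set model, put the universal relation on $W$ and name each $w$ by a variable $q_w$. The pair $(X,w)$ is described by $q_w\land\bigwedge_{u\in X}\hK q_u\land\bigwedge_{u\notin X}\neg\hK q_u$. Substitute for each variable $p$ the disjunction of the descriptions of the pairs where $p$ is true.

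Conversely, let $Q$ be the finite set of variables in an instance $\sigma\phi$. Associate with a pointed S5 model the pair $(X,w)$, where $w$ is the assignment to $Q$ at the point and $X$ is the set of such assignments in its equivalence class. Truthful epistemic announcements lead to exactly the pairs $(Y,w)$ with $w\in Y\subseteq X$. By induction, the truth of any formula with variables in $Q$ depends only on the associated pair. Let $W$ be the set of all assignments to $Q$, and make each variable $p$ of $\phi$ true at the pairs where $\sigma p$ is true. Then $\phi$ holds at exactly the pairs where $\sigma\phi$ does.
\end{proof}

\subsection{Knowability}

A tiling is \emph{periodic} if it is invariant under translation by $Ne_1$ and $Ne_2$ for some $N>0$. The existence of a periodic tiling is $\Sigma^0_1$-complete~\cite{GK}; see also~\cite[Thm.~2.24]{AK}.

\begin{theorem}\label{thm.s5C}
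For one S5 agent, the set of laws in $\La(C)$ is $\Pi^0_1$-complete.
\end{theorem}

\begin{proof}
Given a tiling system, we construct $\Phi\in\La(C)$ that holds somewhere in a set model iff there is a periodic tiling.

\emph{The schema.} Observe that $\neg C\neg C\psi$ holds at $(X,w)$ iff $\psi$ holds at $(\{w\},w)$. Indeed, if $\psi$ holds there, then $C\psi$ holds at every pair $(Y,w)$. If not, $\{w\}$ is a $\neg C\psi$-set. For $c\in\{0,1,2,3\}$ put
\[
\f{sort}_c:=\neg C\neg C\Big(s_c\land\bigwedge_{d\neq c}\neg s_d\Big),\qquad\f{root}:=\neg\bigvee_c\f{sort}_c,
\]
where the $s_c$ are variables. These formulas divide the points into roots and four sorts, independently of $X$. Sorts $0,1$ will represent columns and sorts $2,3$ rows. Let $0'=1$, $1'=0$, $2'=3$ and $3'=2$. Using further variables $v,g,\ell,n_c$ and $p_t$ $(t\in T)$, define for each set $D$ of sorts
\begin{align*}
\lr D\psi&:=C\Big((\f{root}\land Cv\land\psi)\lor\bigvee_{c\in D}\f{sort}_c\Big),&
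\f{all}\,\psi&:=\neg\lr{0,1,2,3}\neg\psi,\\
\f{next}_c&:=\lr c\top\land\lr{c'}\top\land\neg\lr{c,c'}n_c,&
\f{tile}^{c,d}_t&:=\lr{c,d}p_t\land\bigwedge_{t'\neq t}\neg\lr{c,d}p_{t'}.
\end{align*}
Let $\theta$ be the conjunction of the following schemata.
\begin{enumerate}
\item[(a)] $\lr c\ell$, for every sort $c$.
\item[(b)] $\f{all}\big(\lr c\top\land\lr{c'}\ell\to\lr{c,c'}\f{next}_c\big)$, for every sort $c$.
\item[(c)] $\f{all}\big(\f{next}_c\land\f{next}_d\to\bigvee(\f{tile}^{c,d}_t\land\f{tile}^{c',d}_{t_1}\land\f{tile}^{c,d'}_{t_2})\big)$, for $c\in\{0,1\}$ and $d\in\{2,3\}$. The disjunction ranges over the triples with $(t,t_1)\in H_1$ and $(t,t_2)\in H_2$.
\end{enumerate}
Finally, put $\eta:=(\f{root}\land Cv)\lor C(g\land\neg\f{root})$ and
\[
\Phi:=\f{root}\land C\Big(\eta\land\big(\f{root}\to\neg C(\eta\land(\f{root}\to\neg\theta))\big)\Big).
\]

\emph{From a tiling to a model.} Let $f$ be a tiling of even period $N$. Let $G$ be the disjoint union of two copies of $\mathbb Z_N$, the columns and the rows. Divide them by parity into sorts $G_0,G_1$ and $G_2,G_3$. Let $W=G\cup\{o\}$, with $o$ the only root. At $(X,w)$, make
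\begin{itemize}
\item $v$ true iff $X=\{o,u\}$ for some $u\in G$;
\item $g$ true iff $X=G$, and $\ell$ true iff $X=\{o\}\cup G_c$ for some $c$;
\item $n_c$ true iff $X=\{o,u,u'\}$ with $u\in G_c$, $u'\in G_{c'}$ and $u'\neq u+1$;
\item $p_t$ true iff $X=\{o,u,u'\}$ for a column $u$ and a row $u'$ with $f(u,u')=t$.
\end{itemize}
At $(X,o)$, the formula $\f{next}_c$ says that $X\cap(G_c\cup G_{c'})=\{u,u+1\}$ for some $u\in G_c$. It follows that (a)--(c) hold at $(W,o)$. An $\eta$-set containing $o$ contains a point of $G$, and therefore all of $G$. So $W$ is the only such set, and $\Phi$ holds at $(W,o)$.

\emph{From a model to a tiling.} Suppose that $\Phi$ holds somewhere. Then there is an $\eta$-set $X$ containing a root, such that every $\eta$-set $Y\subseteq X$ containing a root has a root $o$ with $\theta$ true at $(Y,o)$. Let $G$ be the set of non-roots in $X$, and let $G_D$ be the set of those with sort in $D$. Among the $v$-sets included in $X$ that contain a root, choose one whose set $O$ of roots is minimal under inclusion. Then $O\cup G$ is an $\eta$-set. Hence $\theta$ holds at $(O\cup G,o)$ for some $o\in O$.

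Call $A\subseteq G$ \emph{live} if $O\cup A$ includes a $v$-set meeting $O$. By minimality, such a $v$-set includes $O$. Therefore, for $o\in O$ and $A\subseteq G$,
\begin{quote}
$\lr D\psi$ holds at $(O\cup A,o)$ iff there is a live $B\subseteq A\cap G_D$ such that $\psi$ holds at $(O\cup B,o')$ for all $o'\in O$.
\end{quote}
This condition is independent of $o$, is monotone in $A$, and depends only on $A\cap G_D$. So we may speak of a Boolean combination of such formulas holding \emph{at $A$}. In particular (a) holds at $G$, and the implications in (b) and (c) hold at every live set.

A \emph{vertex of sort $c$} is a minimal live subset of $G_c$, labelled with $c$. By (a), every sort has a vertex. If $x$ is a vertex of sort $c$, then $x\cup G_{c'}$ satisfies the antecedent of (b). So $\f{next}_c$ holds at some $B\subseteq x\cup G_{c'}$. The set $B\cap G_c$ is live and therefore equals $x$. The set $B\cap G_{c'}$ is live and therefore includes a vertex $x'$. By monotonicity, $\f{next}_c$ holds at $x\cup x'$.

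There are finitely many vertices. So there is a periodic sequence $(x_m)_{m\in\mathbb Z}$ of vertices, alternating between sorts $0$ and $1$, such that $x_m\cup x_{m+1}$ satisfies $\f{next}_c$ for the sort $c$ of $x_m$. There is a similar sequence $(y_n)_{n\in\mathbb Z}$ for sorts $2$ and $3$. Let $c,d$ be the sorts of $x_m,y_n$, and apply (c) at $x_m\cup x_{m+1}\cup y_n\cup y_{n+1}$. It shows that $\f{tile}^{c,d}_t$ holds at $x_m\cup y_n$ for some $t$, which is necessarily unique. Call it $f(m,n)$. The same application shows that $f(m,n)$ matches $f(m+1,n)$ and $f(m,n+1)$. Thus $f$ is a periodic tiling.
\end{proof}

\subsection{Unknown truths and unknowable truths}

\begin{theorem}\label{thm.s5mixed}
For one S5 agent, the set of laws in $\La(\bullet,U)$ is $\Pi^0_1$-complete.
\end{theorem}

\begin{proof}
We reduce realizability in $\La(C)$ to realizability in $\La(\bullet,U)$, using the operators $\Box_\chi$ of Prop.~\ref{prop.box}. By Lemma~\ref{lem.setmodel}, that proposition applies in set models. Given $\phi\in\La(C)$, take fresh variables $r,z$ and let $\ell$ range over $r,\neg r$. Let $(\cdot)^*$ fix variables and commute with connectives, and put
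\begin{align*}
(C\psi)^*&:=\neg\Box_{\neg r}\neg\big(\hK r\land K(r\lor\psi^*)\big),\\
\f{fix}&:=K\bigwedge_\ell(\bullet\ell\to\Box_\ell\hK\ell),\qquad\f{rigid}:=K\bigwedge_\ell(\ell\to\Box_\ell\,\f{fix}),\\
\gamma&:=\hK\big({\bullet\neg r}\land\neg\Box_{\neg r}\neg K(z\land\neg r)\big),\\
\phi^\sharp&:=\f{rigid}\land\gamma\land\Box_r\big(\gamma\to\hK(\neg r\land\phi^*)\big).
\end{align*}

Suppose that $\phi^\sharp$ holds at $(X,o)$. Then $r$ holds there. By $\f{rigid}$, the formula $\f{fix}$ holds on every nonempty subset of $X$, and each $w\in X$ satisfies $\bullet\ell$ at $(X,w)$ for one of the two literals $\ell$. Hence $\Box\hK\ell$ holds at $(X,w)$, and $\ell$ holds at $(\{w\},w)$. If the opposite literal $\ell'$ held at some $(Y,w)$ with $Y\subseteq X$, then so would $\bullet\ell'$, and $\f{fix}$ would make $\ell'$ true at $(\{w\},w)$. So on subsets of $X$ the value of $r$ depends only on the point.

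On these subsets, $\gamma$ says that the set contains an $r$-point and includes a $(z\land\neg r)$-set. Choose a $(z\land\neg r)$-set $Y\subseteq X$. Then $Y\cup\{o\}$ satisfies $\gamma$, so $\phi^*$ holds at $(Y\cup\{o\},w)$ for some $w\in Y$. Define a set model on $Y$ by giving $(Z,u)$ the assignment of $(Z\cup\{o\},u)$. Since $o$ is the only $r$-point of $Y\cup\{o\}$, induction shows that a subformula $\psi$ of $\phi$ holds at $(Z,u)$ in the new model iff $\psi^*$ holds at $(Z\cup\{o\},u)$ in the old one. So $\phi$ is realizable.

Conversely, suppose that $\phi$ holds at $(Y,w)$. Form a set model on $Y\cup\{o\}$, where $o$ is new. Make $r$ true exactly at the pairs with point $o$, and $z$ exactly at the pairs with set $Y$. For $u\in Z\subseteq Y$, give the variables of $\phi$ at $(Z\cup\{o\},u)$ their old values at $(Z,u)$. Then $\f{rigid}$ holds on $Y\cup\{o\}$, and this is the only set satisfying $\gamma$. By the same induction, $\phi^\sharp$ holds at $(Y\cup\{o\},o)$.
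\end{proof}

\subsection{Unknowable truths alone}

Both reductions use formulas that speak about all subsets of a given set. With $U$ alone, an unwanted subset can be neutralized by giving each of its points the assignment that the point has in its singleton.

\begin{theorem}\label{thm.s5U}
For one S5 agent, the set of laws in $\La(U)$ is decidable.
\end{theorem}

\begin{proof}
Fix $\phi\in\La(U)$, and let $\Delta$ be the set of all $\chi$ such that $U\chi$ is a subformula of $\phi$. A \emph{triple} $x=(v_x,\tau_x,N_x)$ consists of two assignments to the variables of $\phi$ and a subset of $\Delta$. It evaluates the subformulas of $\phi$ as follows: variables are read from $v_x$, and $U\chi$ is true iff $\chi$ is true and $\chi\notin N_x$. Write $x\leq y$ if $\tau_x=\tau_y$ and $N_y\subseteq N_x$.

The triple of a pair $(X,w)$ records the assignments at $(X,w)$ and at $(\{w\},w)$, and the set of $\chi\in\Delta$ with $C\chi$ true at $(X,w)$. It evaluates the subformulas of $\phi$ correctly. The \emph{profile} of a set model $W$ is the set of triples of the pairs $(W,w)$. It suffices to compute the set of all profiles.

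Say that a nonempty set $A$ of triples is \emph{supported} by a family $\mathcal B$ of sets of triples if every $y\in\bigcup\mathcal B$ is $\geq$ some member of $A$, and for all $x\in A$ and $\chi\in\Delta$ we have $\chi\in N_x$ iff one of the following holds:
\begin{enumerate}
\item[(i)] $\tau_x\vDash\chi^\circ$;
\item[(ii)] every member of $A$ satisfies $\chi$;
\item[(iii)] $\chi\in N_y$ for some $y\geq x$ in $\bigcup\mathcal B$.
\end{enumerate}
The profile of a set model is supported by the profiles of its restrictions to proper nonempty subsets. We show that, conversely, a set $A$ supported by a family $\mathcal B$ of profiles is a profile. The profiles then form the least family closed under support, which is computable because there are finitely many triples.

Take disjoint set models $W_1,\dots,W_k$, with $|\Delta|+2$ models for each profile in $\mathcal B$. Let $W$ consist of the tuples $u=(x,w_1,\dots,w_k,\epsilon)$ with $x\in A$, $w_j\in W_j\cup\{*\}$ and $\epsilon\in\{0,1\}$ that meet two conditions. First, whenever $w_j\neq*$, the triple of $(W_j,w_j)$ is $\geq x$. Second, for each $\chi\in N_x$ for which (i) and (ii) fail, $C\chi$ holds at some $(W_j,w_j)$ with $w_j\neq*$.

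The second condition can be met using a separate coordinate for each $\chi$, while avoiding any two prescribed coordinates. So every $x\in A$ occurs in a tuple. Moreover, for $j\neq l$ and $w\in W_j$, some tuple has $w_j=w$ and $w_l=*$. For nonempty $Y\subseteq W_j$ put $\widehat Y=\{u\in W\mid w_j\in Y\}$. It follows that $\widehat Y$ projects onto $Y$, that $\widehat Y\neq W$, and that $\widehat Z\subseteq\widehat Y$ iff $Z\subseteq Y$, also when $Z$ comes from another $W_l$. Because of $\epsilon$, neither $W$ nor any $\widehat Y$ is a singleton.

Give $(W,u)$ the assignment $v_x$. Give $(\widehat Y,u)$ the assignment of $(Y,w_j)$. Give every other pair $(X,u)$, including $(\{u\},u)$, the assignment $\tau_x$. At these other pairs, a subformula $\psi$ holds iff $\tau_x\vDash\psi^\circ$. For the inductive step, note that $U\chi$ fails at such a pair, since if $\chi$ holds there then $\{u\}$ is a $\chi$-set.

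Now we show by induction that a subformula holds at $(\widehat Y,u)$ iff it holds at $(Y,w_j)$, and holds at $(W,u)$ iff $x$ satisfies it. Assume this for $\chi\in\Delta$. Then $\widehat Z$ is a $\chi$-set iff $Z$ is, and $W$ is a $\chi$-set iff (ii) holds. Some other $\chi$-set contains $u$ iff (i) holds, and in that case $\{w_j\}$ is a $\chi$-set whenever $w_j\neq*$. Hence $C\chi$ has the same value at $(\widehat Y,u)$ and $(Y,w_j)$. By support and the two conditions on tuples, it holds at $(W,u)$ iff $\chi\in N_x$. This completes the induction and shows that the triple of $(W,u)$ is $x$. So the profile of $W$ is $A$.
\end{proof}

\section{Conclusion and Discussion}\label{sec.conclusion}

Over reflexive frames, every law of knowability or of unknowable truths alone follows from the five principles of $\F$ by ordinary modal reasoning. Every other schema in these operators has a counterexample with epistemic formulas in a finite model. This completes Fan's list of the properties of unknowable truths. His list of their interactions with unknown truths has no decidable completion, and for one S5 agent it has no recursively enumerable completion either. Thm.~\ref{thm.s5C} also shows that the frame conditions matter: no effective extension of $\F$ captures the laws of knowability for one S5 agent.

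Several questions remain. We have not determined whether the laws in $\La(\bullet,U)$ over reflexive frames are recursively enumerable, or whether the bound in Thm.~\ref{thm.main} is optimal. Nor have we treated transitive frames in general, or S5 frames with several agents. The model of Section~\ref{sec.comp} is not transitive, and Lemma~\ref{lem.setmodel} depends on there being one agent, so these cases need different constructions.

\begin{thebibliography}{99}
\bibitem{AK} R.~N. Almeida and S.~B. Knudstorp. Medvedev logic is undecidable. arXiv:2609.13359, 2026.
\bibitem{APAL} P.~Balbiani, A.~Baltag, H.~van Ditmarsch, A.~Herzig, T.~Hoshi, and T.~de Lima. `Knowable' as `known after an announcement'. \emph{Review of Symbolic Logic}, 1(3):305--334, 2008.
\bibitem{vB} J.~van Benthem. What one may come to know. \emph{Analysis}, 64(2):95--105, 2004.
\bibitem{Berger} R.~Berger. The undecidability of the domino problem. \emph{Memoirs of the AMS}, 66, 1966.
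\bibitem{Burgess} J.~P. Burgess. Can truth out? In J.~Salerno, editor, \emph{New Essays on the Knowability Paradox}. Oxford University Press, 2009.
\bibitem{Christensen} A.~Christensen. Logics of knowability. Slides of a talk at PFEW, October 2024.
\bibitem{DMP} A.~Dabrowski, L.~S. Moss, and R.~Parikh. Topological reasoning and the logic of knowledge. \emph{Annals of Pure and Applied Logic}, 78:73--110, 1996.
\bibitem{Everything} H.~van Ditmarsch, W.~van der Hoek, and P.~Iliev. Everything is knowable -- how to get to know whether a proposition is true. \emph{Theoria}, 78(2):93--114, 2012.
\bibitem{DEL} H.~van Ditmarsch, W.~van der Hoek, and B.~Kooi. \emph{Dynamic Epistemic Logic}. Springer, 2007.
\bibitem{Fan} J.~Fan. Unknown truths and unknowable truths. arXiv:2310.05777, 2023.
\bibitem{Fitch} F.~B. Fitch. A logical analysis of some value concepts. \emph{Journal of Symbolic Logic}, 28(2):135--142, 1963.
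\bibitem{FvD} T.~French and H.~van Ditmarsch. Undecidability for arbitrary public announcement logic. In \emph{Advances in Modal Logic 7}, 2008.
\bibitem{GK} Yu.~Gurevich and I.~Koryakov. Remarks on Berger's paper on the domino problem. \emph{Siberian Mathematical Journal}, 13:319--321, 1972.
\bibitem{HL} J.~D. Hamkins and B.~L\"owe. The modal logic of forcing. \emph{Transactions of the AMS}, 360:1793--1817, 2008.
\bibitem{HHI12} W.~H. Holliday, T.~Hoshi, and T.~F. Icard. A uniform logic of information dynamics. In \emph{Advances in Modal Logic 9}, 2012.
\bibitem{HHI13} W.~H. Holliday, T.~Hoshi, and T.~F. Icard. Information dynamics and uniform substitution. \emph{Synthese}, 190:31--55, 2013.
\bibitem{LK} M.~Liu, J.~Fan, H.~van Ditmarsch, and L.~B. Kuijer. Logics for knowability. \emph{Logic and Logical Philosophy}, 31(3):385--426, 2022.
\bibitem{MSS} L.~Maksimova, D.~Skvortsov, and V.~Shehtman. The impossibility of a finite axiomatization of Medvedev's logic of finitary problems. \emph{Soviet Mathematics Doklady}, 20:394--398, 1979.
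\bibitem{Marcos} J.~Marcos. Logics of essence and accident. \emph{Bulletin of the Section of Logic}, 34(1):43--56, 2005.
\bibitem{Paw} P.~Pawlowski. Medvedev logic is not decidable. It is $\Pi^0_1$-complete. Who would have guessed? arXiv:2609.11576, 2026.
\bibitem{Solovay} R.~M. Solovay. Provability interpretations of modal logic. \emph{Israel Journal of Mathematics}, 25:287--304, 1976.
\bibitem{Steinsvold} C.~Steinsvold. Completeness for various logics of essence and accident. \emph{Bulletin of the Section of Logic}, 37(2):93--101, 2008.
\end{thebibliography}

\end{document}
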